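# Explicit Sampling and Stable Reconstruction of Correlated Signals at Rate (2+ε)RW, for W Polynomially Large in M

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $M$ signals, bandlimited to $W/2$, that are unknown linear combinations of $R\le M/2$ unknown signals. A fixed linear sampler that distinguishes all such ensembles needs at least $2RW$ samples per second. For every fixed $\varepsilon>0$ and every $W\ge M^{C(\varepsilon)}$, we construct, in deterministic polynomial time, a sampler with at most $(2+\varepsilon)RW$ samples per second from which every such ensemble can be reconstructed in polynomial time. No incoherence is assumed. The energy of noise and of model error is amplified by at most $C(\varepsilon)M/R$, and the order $M/R$ is optimal. The construction rests on explicit frames of constant redundancy that average every bounded family of symmetric matrices of a given size. The constants $C(\varepsilon)$ are very large.**

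## I. Introduction

This paper gives a deterministic sampling theorem for correlated signals. The ensemble consists of $M$ signals, each bandlimited to $W/2$, that lie near an unknown subspace of dimension $R$. Sampling each signal at the Nyquist rate costs $MW$ samples per second.

Ahmed and Shamshad [1] reduce this cost to about $RW$, up to logarithmic factors. They represent the ensemble by an $M\times W$ matrix $H$. Modulators acquire $H\Phi_1^T$, and an analog vector-matrix multiplier (AVMM) acquires $\Phi_2H$. Their guarantee concerns one incoherent ensemble at a time and holds with high probability. It cannot hold for all ensembles at once: if $\Phi_2u=0$ and $\Phi_1v=0$, then $H=uv^T$ produces only zero samples.

The Shannon–Nyquist theorem has no such exceptions. Its sampler is explicit, serves every signal in the class, runs at the lowest possible rate, and has a stable and efficient inverse. We ask for the same properties for correlated signals. For $R\le M/2$, the rate must then be at least $2RW$. Algebraic samplers approach this rate when $W\gg M$, but have no dimension-free stability guarantee [7], [8]. Gaussian samplers with nuclear norm minimization are stable, but they are not explicit and their proven rates are higher by a constant factor [5], [6].

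We obtain all of these properties at rate $(2+\varepsilon)RW$, for fixed $\varepsilon>0$ and $W\ge M^{C(\varepsilon)}$. There are two ideas.

The first is a cascade. The output of an AVMM is again a correlated ensemble, even if the AVMM acts on a whole block of time samples. It can therefore be compressed again. Nuclear norm minimization can undo a suitable *slight* compression even when the rank is almost half the number of channels. A bounded number of slight compressions thus turns any rate $O(RW)$ into $(2+\varepsilon)RW$, and the decoder undoes them one at a time.

The second idea removes the randomness. We expand each time block in a fixed $\pm1$ frame and use a different AVMM setting for each frame coefficient. The frame is designed so that every input sees the average behavior of the settings. Its redundancy is constant, so no logarithm enters the rate.

The result is not a hardware proposal. The block length is a very large power of $M$, and the decoder solves convex programs in place of the single least squares program of [1]. We prove nothing for $W$ comparable to $M$.

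Sections II–IV describe the signals, the sampler and the decoder. Section V defines the frames, and Section VI states the results. The proofs are in Sections VII and VIII, and Section IX discusses earlier work.

## II. Signal Model

Let $X_c(t)=\{x_m(t)\}_{m\le M}$ consist of real signals of period one with frequencies $|\omega|<W/2$. Following [1], set

$$H[m,w]=\sqrt W\int_{(w-1)/W}^{w/W}x_m(t)\,dt .$$

For odd $W$, this is a linear bijection onto $\mathbb R^{M\times W}$. Parseval's identity gives $\frac2\pi\|X_c\|_{L^2}\le\|H\|_F\le\|X_c\|_{L^2}$. The signals are combinations of $R$ underlying signals exactly when $\operatorname{rank}H\le R$. Any linear functional of $H$ can be acquired by modulating the signals with piecewise constant waveforms, adding and integrating. From now on we work with matrices, and $W$ may have either parity.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The sum of the $r$ largest singular values of $X$ is $\|X\|_{(r)}$, and $X_r$ is a best rank-$r$ approximation. Logarithms are to base two. A *contraction* is a real symmetric matrix of norm at most one.

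## III. System in Discrete Form

A *stage* with block length $B$ is a surjective linear map $\mathcal S:\mathbb R^{m\times B}\to\mathbb R^{m'}$ whose $m'$ singular values lie in $[1/2,1]$. It acts on a longer record block by block:

$$\mathcal S([X^1,\dots,X^s])=[\mathcal S(X^1),\dots,\mathcal S(X^s)]\in\mathbb R^{m'\times s}.$$

We specify a stage by its kernel. Given a rational subspace, apply Gram–Schmidt over $\mathbb Q$ to its orthogonal complement, and rescale the resulting vectors by powers of two. This produces a stage with the given kernel in polynomial time.

Suppose that the columns of $X$ lie in a subspace of dimension $r$. Then all of its blocks lie in one subspace of $\mathbb R^{m\times B}$ of dimension $rB$. Hence

$$\operatorname{rank}\mathcal S(X)\le B\operatorname{rank}X. \tag{1}$$

The sampler is a cascade $\mathcal A=\mathcal S_J\circ\cdots\circ\mathcal S_0$. Stage $j$ has $m_j$ inputs, block length $B_j$ and $m_{j+1}$ outputs, with $m_0=M$. We pad the record with zeros so that $B_0\cdots B_J$ divides its length. Clearly $\|\mathcal A\|\le1$. Define

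$$r_0=R,\qquad r_{j+1}=r_jB_j,\qquad q_j=m_j/r_j .$$

If $\operatorname{rank}H\le R$, then by (1) the matrix obtained after $j$ stages has rank at most $r_j$. Apart from padding, it has $q_jRW$ entries.

## IV. Recovery Algorithm: One Stage at a Time

We observe $Y=\mathcal A(H)+E$, where $E$ is arbitrary noise. For a stage $\mathcal S$ and a vector $y$, choose

$$\mathcal D_{\mathcal S}(y)\in\operatorname*{argmin}\{\|X\|_*:\ X\in\mathbb R^{m\times B},\ \mathcal S(X)=y\}. \tag{2}$$

On a matrix, $\mathcal D_{\mathcal S}$ acts column by column and concatenates the resulting blocks. The estimate is

$$\hat H=\mathcal D_{\mathcal S_0}\circ\cdots\circ\mathcal D_{\mathcal S_J}(Y), \tag{3}$$

with the padding removed. The decoder does not need to know the noise level.

We say that a stage has *margin $\alpha$ at rank $r$* if

$$\|Z\|_*-2\|Z\|_{(r)}\ge\alpha\|Z\|_F\qquad\text{for all }Z\in\ker\mathcal S .$$

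## V. Labelled Frames

A *labelled frame* $F$ is a list of vectors $\psi_1,\dots,\psi_n\in\{\pm1\}^b$ with labels $\lambda_1,\dots,\lambda_n$ in a finite set $\mathcal I$. Its length is $n$, its dimension is $b$, and its *redundancy* is $n/b$. For a family $A=(A_i)_{i\in\mathcal I}$ of symmetric matrices of equal size, put

$$F[A]=\frac1n\sum_{c=1}^nA_{\lambda_c}\otimes\psi_c\psi_c^T,\qquad \bar A=\frac1{|\mathcal I|}\sum_iA_i .$$

The frame is *$(\delta,N)$-accurate* if $\|F[A]-\bar A\otimes I\|\le\delta$ for every family of $d\times d$ contractions with $d\le N$. Equivalently, for every such family and every $Z\in\mathbb R^{d\times b}$,

$$\Big|\frac1n\sum_c(Z\psi_c)^TA_{\lambda_c}(Z\psi_c)-\operatorname{tr}(Z^T\bar AZ)\Big|\le\delta\|Z\|_F^2. \tag{4}$$

The family $A$ may depend on $Z$. This uniformity takes the place of both randomness and incoherence.

## VI. Sampling Theorem

All constructions below are deterministic.

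**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $C=C(\varepsilon)$ with the following property. Let $M\ge2$, $1\le R\le M$ and $W\ge M^C$. In time $M^C$ one can construct a cascade $\mathcal A$, with $\|\mathcal A\|\le1$, that takes at most*

$$(2+\varepsilon)RW$$

*samples. For every $H\in\mathbb R^{M\times W}$ and every noise $E$, the estimate (3) obeys*

$$\|\hat H-H\|_F^2\le C\,\frac MR\left(\|H-H_R\|_F^2+\|E\|_F^2\right).$$

*The decoder solves at most $CW$ programs of the form (2), each of size at most $M^C$.*

In particular, every ensemble of rank at most $R$ is recovered exactly from noiseless samples. Two elementary arguments show that the theorem is sharp.

*The constant 2.* Let $2R\le M$. Every matrix supported on the first $2R$ rows is a difference of two matrices of rank at most $R$. A linear sampler that distinguishes all such matrices is therefore injective on a space of dimension $2RW$.

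*The factor $M/R$.* Suppose that a linear sampler takes $L$ samples, and that some decoder achieves $\|\hat H-H\|_F^2\le K\|H-H_R\|_F^2$ for all $H$. Let $\Pi$ project onto the orthogonal complement of the kernel. Since $\operatorname{tr}\Pi\le L$, some matrix unit $X$ has $\|\Pi X\|_F^2\le L/(MW)$. The matrix $H=X-\Pi X$ has the same samples as $0$, so it is decoded as $0$. Moreover $\|H\|_F^2=1-\|\Pi X\|_F^2$ and $\|H-H_R\|_F\le\|\Pi X\|_F$. Hence $K\ge MW/L-1$.

If the constant in the rate is unimportant, $\pm1$ gains and a single convex program suffice.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $M\ge2$, $1\le R\le M$ and $W\ge M^C$. In time $M^C$ one can construct a blockwise sampler $\mathcal A_0$ with at most $CRW$ samples. Each sample of a block $X$ has the form $L_0^{-1/2}\phi^TX\psi$, where $\phi,\psi$ are $\pm1$ vectors and $L_0$ is the number of samples per block. For every $H$ and every $Y$ with $\|Y-\mathcal A_0(H)\|_F\le\eta$, any minimizer $\hat H$ of $\|X\|_*$ subject to $\|\mathcal A_0(X)-Y\|_F\le\eta$ obeys*

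$$\|\hat H-H\|_F\le\frac{\|H-H_R\|_*}{\sqrt R}+8\eta .$$

Both theorems rest on the next one.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $\kappa(\delta)$ and $C(\delta)$ with the following property. Given $N\ge2$ and $|\mathcal I|\le N$, one can construct in time $N^{C(\delta)}$ a $(\delta,N)$-accurate frame with labels in $\mathcal I$, length at most $N^{C(\delta)}$ and redundancy at most $\kappa(\delta)$.*

## VII. Proof of Theorems 1 and 2

In this section we assume Theorem 3. Throughout the proofs, accuracy parameters may be taken rational.

We use the standard multiset of at most $(2s)^q$ vectors in $\{\pm1\}^s$ whose uniform element has $q$-wise independent unbiased entries. It is obtained by evaluating polynomials of degree less than $q$ over a binary field and taking traces.

Mirsky's inequality states that $\|X+Z\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Z)|$. Splitting the sum at $i=r$, as in [13], gives

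$$\|X+Z\|_*\le\|X\|_*\quad\Longrightarrow\quad\|Z\|_*-2\|Z\|_{(r)}\le2\|X-X_r\|_* . \tag{5}$$

### Undoing one stage

**Lemma 1.** *Let $\mathcal S$ have $m$ inputs and margin $\alpha>0$ at rank $r$. For every record $X$ of rank at most $r$ and every $E$,*

$$\|\mathcal D_{\mathcal S}(\mathcal S(X)+E)-X\|_F\le\left(2+4\sqrt m/\alpha\right)\|E\|_F .$$

*Proof.* Each block has rank at most $r$, and squared errors add over blocks. So consider one block, with noise $e$. Put $U=\mathcal S^\dagger e$, so that $\|U\|_F\le2\|e\|_2$.

The matrix $X'=X+U$ is feasible in (2), and $\|X'-X'_r\|_*\le\|U\|_*\le2\sqrt m\|e\|_2$. The minimizer is $X'+Z$ for some $Z\in\ker\mathcal S$. By (5), $\alpha\|Z\|_F\le4\sqrt m\|e\|_2$. The error is $U+Z$. □

### The first stage

Set $r=16R$ and $\Delta=64(r+1)$. Let $(\Phi_i)_{i\in\mathcal I}$ be a 4-wise independent family of $\Delta\times M$ matrices with entries $\pm\Delta^{-1/2}$, where $|\mathcal I|\le(2\Delta M)^4$. Theorem 3 gives a $(1/8,M)$-accurate frame with labels in $\mathcal I$, dimension $b\le M^{O(1)}$ and length $n\le\kappa(1/8)b$.

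Cut $X$ into blocks $X^l$ of $b$ columns, padding if needed, and define

$$\mathcal A_0(X)=\big(n^{-1/2}\Phi_{\lambda_c}X^l\psi_c\big)_{l,c}.$$

There are $L_0=\Delta n\le C_0Rb$ samples per block, where $C_0$ is absolute.

**Lemma 2.** *Every record $X$ with $M$ rows satisfies*

$$\|X\|_F\le2\|\mathcal A_0(X)\|_F+\frac{\|X\|_*}{4\sqrt R}. \tag{6}$$

*Proof.* Assume $X\ne0$. Define

$$S=(XX^T)^{1/2},\qquad\mu=\|X\|_*/r,\qquad\Omega=S(S+\mu I)^{-1},\qquad\Lambda=\Omega^{1/2}.$$

Then $0\preceq\Omega\preceq I$ and $\operatorname{tr}\Omega\le r$. The matrix $Z=\Lambda^\dagger X$ satisfies $X=\Lambda Z$ and

$$\|Z\|_F^2=\sum_i\sigma_i(X)(\sigma_i(X)+\mu)=\|X\|_F^2+\|X\|_*^2/r .$$

Put $N_i=I-\Phi_i^T\Phi_i$ and $T_i=\Lambda N_i\Lambda\preceq I$. Four-wise independence gives

$$\mathbb E_i\,N_i\Omega N_i=\Delta^{-1}\big((\operatorname{tr}\Omega)I+\Omega-2\operatorname{diag}\Omega\big)\preceq\tfrac1{64}I .$$

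Thus $\mathbb E_iT_i^2\preceq I/64$. Let $A_i$ be the positive part of $T_i$. It is a contraction, and $T_i\preceq A_i$. Since $\max(s,0)\le\frac1{16}+4s^2$ for all real $s$, we have $\bar A\preceq I/8$.

For each $l$ and $c$,

$$\|X^l\psi_c\|_2^2=\|\Phi_{\lambda_c}X^l\psi_c\|_2^2+(Z^l\psi_c)^TT_{\lambda_c}(Z^l\psi_c).$$

Average over $c$ and sum over $l$. Apply (4) to the constant family $I$ on the left, and to $(A_i)$ on the right. This gives

$$\tfrac78\|X\|_F^2\le\|\mathcal A_0(X)\|_F^2+\tfrac14\left(\|X\|_F^2+\|X\|_*^2/r\right),$$

which implies (6). □

*Proof of Theorem 2.* For $W\ge b$ there are at most $2C_0RW$ samples. Put $Z=\hat H-H$. Then $\|\mathcal A_0(Z)\|_F\le2\eta$. By (5),

$$\|Z\|_*\le2\sqrt R\|Z\|_F+2\|H-H_R\|_* .$$

Substitute both bounds into (6) and rearrange. □

### The later stages

**Lemma 3.** *Fix $\gamma\in(0,1/2)$ and let $\kappa=\kappa(\gamma/2)$. For every $m\ge2$ one can construct, in time $m^{O_\gamma(1)}$, a stage with $m$ inputs, block length $n\le m^{O_\gamma(1)}$ and at most $(1-1/\kappa)mn$ outputs. It has margin $\gamma\sqrt m/2$ at every rank $r\le(1/2-\gamma)m$.*

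*Proof.* Let $O_i$ range over the products $DQ$, where $D$ is a diagonal sign matrix from a pairwise independent family and $Q$ is one of the $m$ cyclic shifts. There are at most $4m^3$ such matrices. Averaging first over $D$ and then over $Q$ gives $\mathbb E_iO_i^TAO_i=(\operatorname{tr}A/m)I$.

Put $\delta=\gamma/2$. Take a $(\delta,m)$-accurate frame with these labels, of dimension $b$ and length $n\le\kappa b$. The kernel of the stage is defined to be the image of the map

$$\mathbb R^{m\times b}\ni V\longmapsto Z=n^{-1/2}\,[O_{\lambda_1}V\psi_1,\dots,O_{\lambda_n}V\psi_n]\in\mathbb R^{m\times n}.$$

This image is a rational subspace.

Let $\|V\|_F=1$. For any contraction $A$, apply (4) to the family $(O_i^TAO_i)$. It gives $|\operatorname{tr}A(ZZ^T-I/m)|\le\delta$. By duality, the singular values of $Z$ satisfy

$$\sum_{i=1}^m|\sigma_i^2-1/m|\le\delta .$$

In particular the map is injective, so the stage has $m(n-b)\le(1-1/\kappa)mn$ outputs.

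Write $\rho=r/m$. Then

$$\|Z\|_*\ge\sqrt m\sum_i\min(\sigma_i^2,1/m)\ge(1-\delta)\sqrt m,$$

$$\|Z\|_{(r)}\le\sqrt{r(\rho+\delta)}\le(\rho+\delta/2)\sqrt m .$$

Hence $\|Z\|_*-2\|Z\|_{(r)}\ge(1-2\rho-2\delta)\sqrt m\ge\gamma\sqrt m$. Since $\|Z\|_F\le2$, the margin follows. □

### Assembling the cascade

*Proof of Theorem 1.* Let $\mathcal S_0$ be a stage whose kernel is that of $\mathcal A_0$ on one block. By (6), every $Z$ in this kernel has $\|Z\|_*\ge4\sqrt R\|Z\|_F$. So $\mathcal S_0$ has margin $2\sqrt R$ at rank $R$. Also $q_1\le C_0$.

Put $\gamma=\varepsilon/10$. For $j\ge1$, as long as $q_j>2+\varepsilon/2$, append the stage of Lemma 3 with $m=m_j$. Its margin applies at rank $r_j$, because

$$\frac{r_j}{m_j}<\frac1{2+\varepsilon/2}\le\frac12-\gamma .$$

Each such step gives $q_{j+1}\le(1-1/\kappa)q_j$. The process therefore stops after $J\le1+\kappa\ln C_0$ steps, a bound that depends only on $\varepsilon$.

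We have $B_j\le m_j^{O_\varepsilon(1)}$ and $m_{j+1}\le m_jB_j$. Thus all dimensions, the construction time and the total block length $B=B_0\cdots B_J$ are at most $M^{O_\varepsilon(1)}$. For $W\ge5B/\varepsilon$, the number of samples is at most

$$(2+\varepsilon/2)R(W+B)\le(2+\varepsilon)RW .$$

Each stage is decoded by at most $2W$ programs.

Write $Y=\mathcal A(H_R)+E'$, where $\|E'\|_F\le\|H-H_R\|_F+\|E\|_F$. When the input is $H_R$, stage $j$ receives a matrix of rank at most $r_j$. Apply Lemma 1 for $j=J,\dots,0$, treating the error from each decoding step as the noise for the next.

A stage with $j\ge1$ multiplies the error by at most $2+8/\gamma\le100/\varepsilon$. Stage $0$ multiplies it by at most $2+2\sqrt{M/R}\le4\sqrt{M/R}$. Therefore

$$\|\hat H-H_R\|_F\le4(100/\varepsilon)^J\sqrt{M/R}\,\|E'\|_F .$$

The triangle inequality completes the proof. □

Exact minimization is not essential. A feasible point of (2) whose objective is within $\xi$ of the minimum adds at most $\xi/\alpha$ to the error of its block in Lemma 1. For rational data, the ellipsoid method finds such a point in time polynomial in the input size and $\log(1/\xi)$.

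## VIII. Proof of Theorem 3

We compose three layers, each of constant redundancy. The first confines the error to subspaces that are small on average. The second removes these subspaces for most values of an index. The third removes the exceptional indices.

### Tools

Write $G_F=\frac1n\sum_c\psi_c\psi_c^T$, and call $F$ *$\delta$-tight* if $\|G_F-I\|\le\delta$. The map $A\mapsto F[A]$ is linear and preserves the semidefinite order. It sends a constant family $A$ to $A\otimes G_F$. For scalars $a_i$, it follows that

$$\|A_i\|\le a_i\ \text{ for all } i\quad\Longrightarrow\quad\|F[A]\|\le\|F[a]\|. \tag{7}$$

Frames can be *composed*. Let $(F_j)_{j\in\mathcal J}$ have labels in $\mathcal I$ and a common length and dimension, and let $F'$ have labels in $\mathcal J$. Replace each vector $\psi'$ of $F'$, with label $j$, by all the vectors $\psi\otimes\psi'$ with $\psi$ in $F_j$, keeping the label of $\psi$. The new frame sends $A$ to $F'[(F_j[A])_j]$. Lengths, dimensions and redundancies multiply.

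We use four published results.

**Fact 1** (Ben-Aroya and Ta-Shma [9]). *There is $c_0>0$ such that, for all large $k$, there is a polynomial-time map $\operatorname{Ext}:\{0,1\}^{4k}\times[D]\to\{0,1\}^h$ with $h=\lfloor c_0k\rfloor$, $D\le k^{O(1)}$ and the following property. Let $x$ be uniform on a set of at least $2^k$ strings, and let $y$ be independent and uniform on $[D]$. For any unit vectors $v_x\in\mathbb R^d$ with $d\le2^{k/5}$,*

$$\sum_u\Big\|\mathbb E\big[\mathbf 1_{\operatorname{Ext}(x,y)=u}\,v_xv_x^T\big]-2^{-h}\,\mathbb E\,v_xv_x^T\Big\|_*\le2k^{-9}.$$

This is a special case of their extractor against quantum storage, with entropy $k$, storage $k/4$ and error $k^{-9}$.

**Fact 2** ([10, Theorem 4.6.1], after integrating the tail). *If $F$ consists of $n\ge b$ independent uniform vectors in $\{\pm1\}^b$ and $1\le p\le b$, then $(\mathbb E\|G_F-I\|^p)^{1/p}\le C\sqrt{b/n}$, with $C$ absolute.*

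**Fact 3** (matrix Bernstein [11]). *Let $Z$ be a sum of independent centered symmetric $s\times s$ matrices of norm at most $\mu$, with $\|\mathbb EZ^2\|\le v$. Then*

$$\mathbb P(\|Z\|>t)\le2s\exp\Big(-\frac{t^2/2}{v+\mu t/3}\Big).$$

**Fact 4** (Weil's bound [12, Theorem 5.38]). *For $a,x\in\mathbb F_{2^q}$ with $a\ne0$, we have $\big|\sum_z(-1)^{\operatorname{Tr}(az^3+xz)}\big|\le2^{q/2+1}$.*

### Short lists of labels

**Lemma 4.** *There is an absolute constant $C_1\ge5$ with the following property. Let $N\ge2$, $|\mathcal I|\le N$ and $k\ge C_1\log N$. In time $2^{O(k)}$ one can construct $s:\{0,1\}^{4k}\times[D]\to\mathcal I$, with $D\le k^{C_1}$, such that for every family $A$ of contractions of size at most $N$, all but at most $2^{k+1}$ strings $x$ satisfy*

$$\Big\|\frac1D\sum_yA_{s(x,y)}-\bar A\Big\|\le k^{-8}. \tag{8}$$

*Proof.* Choose $\pi:\{0,1\}^h\to\mathcal I$ with fibers as equal as possible, and set $s=\pi\circ\operatorname{Ext}$. If $C_1$ is large, then

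$$\|\mathbb E_uA_{\pi(u)}-\bar A\|\le N2^{-h}\le k^{-8}/2 .$$

Suppose that for $2^k$ strings $x$, the matrix in (8) has an eigenvalue above $k^{-8}$, with unit eigenvector $v_x$. For $x$ uniform on these strings,

$$\mathbb E_{x,y}\,v_x^TA_{s(x,y)}v_x-\mathbb E_{x,u}\,v_x^TA_{\pi(u)}v_x>k^{-8}/2 .$$

By Fact 1 the left side is at most $2k^{-9}$, a contradiction. The same argument applies to $-A$. □

Call $x$ *good* for $A$ if (8) holds. Below, "large $k$" means larger than a constant that depends only on $\delta$.

### The scalar case

**Lemma 5.** *Theorem 3 holds with $(\delta,1)$-accuracy in place of $(\delta,N)$-accuracy.*

*Proof. Few labels.* For $t$ labels, take $n=\kappa_0t$ independent uniform vectors in $\{\pm1\}^t$, using each label $\kappa_0$ times. Fix $a\in\{\pm1\}^t$ and a unit vector $v$. Then

$$v^T(F[a]-\bar aI)v=\frac1n\sum_ca_{\lambda_c}\big(\langle\psi_c,v\rangle^2-1\big).$$

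The summands are independent, centered and uniformly subexponential. By Bernstein's inequality, this average exceeds $\delta/2$ in absolute value with probability at most $2e^{-c\delta^2n}$.

Take a union bound over the $2^t$ sign patterns and a $1/4$-net of at most $9^t$ unit vectors. For a suitable $\kappa_0=O(\delta^{-2})$, some frame has error at most $\delta$ on all sign patterns. By convexity it is $(\delta,1)$-accurate. Exhaustive search finds it in time $2^{O_\delta(t^2)}$.

*Lifting.* Take $s$ from Lemma 4, with $k$ large. Suppose that $F_0$ is $(\delta_0,1)$-accurate with labels in $[D]$. Let $F_x$ be $F_0$ with each label $y$ replaced by $s(x,y)$.

Identify $\{0,1\}^{4k}$ with $\mathbb F_{2^{4k}}$, and fix $g=\lceil1/\delta\rceil$ distinct field elements $\theta$. Let $F'$ consist of the vectors

$$\psi_{\theta,x}=\big((-1)^{\operatorname{Tr}(\theta z^3+xz)}\big)_z,$$

where $\psi_{\theta,x}$ has label $x$. For each $\theta$ they form an orthogonal basis. Thus $G_{F'}=I$, and the redundancy is $g$.

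Fix scalars $|a_i|\le1$, and let $T$ be the set of strings that are not good for $a$. Apply Fact 4 and Gershgorin's theorem to the Gram matrix of the vectors with labels in $T$. This gives

$$\|F'[\mathbf 1_T]\|\le\frac{2^{4k}+g|T|2^{2k+1}}{g2^{4k}}\le\frac1g+2^{2-k}.$$

Also $\|F_x[a]-\bar aI\|\le\delta_0+k^{-8}+2\cdot\mathbf 1_T(x)$. By (7), the composition of $F'$ with $(F_x)$ has error at most

$$\delta_0+k^{-8}+2/g+2^{3-k}\le\delta_0+3\delta .$$

*Two liftings.* The first reduces the number of labels from $N$ to $(\log N)^{O(1)}$, and the second to $(\log\log N)^{O(1)}$, up to constants depending on $\delta$. The exhaustive search then takes time polynomial in $N$. The resulting frame has error at most $7\delta$, redundancy $g^2\kappa_0$ and polynomial length. Replace $\delta$ by $\delta/7$. □

### A small family of frames

**Lemma 6.** *For each $\delta\in(0,1)$ there is $\kappa_1$ with the following property. Let $N\ge2$ and $|\mathcal I|\le N$, and let $k\ge C_1\log N$ be large. In time $2^{O(k)}$ one can construct $\delta$-tight frames $(F_j)_{j\in\mathcal J}$ with labels in $\mathcal I$, where $|\mathcal J|\le2^{O(k)}$. They have a common dimension $b\le k^{O(1)}$ and redundancy $\kappa_1$. For every family $A$ of contractions of size $d\le N$:*

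*(a) If $P_j$ is the spectral projection of $F_j[A]-\bar A\otimes I$ onto the eigenvalues outside $[-\delta,\delta]$, then $\mathbb E_jP_j\preceq2^{-\sqrt k}I$.*

*(b) If the $A_i$ are orthogonal projections and $\|\bar A\|\le k^{-8}$, then $\|F_j[A]\|\le\delta$ for all but a fraction $\delta$ of the indices $j$.*

*Proof. Construction.* Take $s$ and $D$ from Lemma 4. Choose an integer $\kappa_1\ge2/\delta$ for which the bound in Fact 2 is at most $\delta/4$ when $n=\kappa_1b$. Set $b=kD$ and $n=\kappa_1b$. Let $p$ be the smallest even integer with $p\ge4k/\log k$. For large $k$ we have $p\le b$.

An index $j$ is a pair $(x,\Xi)$. Here $x\in\{0,1\}^{4k}$, and $\Xi$ belongs to a $2p$-wise independent multiset of $n\times b$ sign matrices. Since $\log(nb)=O(\log k)$, the number of indices is at most $2^{4k}(2nb)^{2p}=2^{O(k)}$. The vectors of $F_j$ are the rows of $\Xi$. Their labels are $s(x,1),\dots,s(x,D)$, each repeated $n/D$ times.

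A polynomial of degree at most $2p$ in $\Xi$ has the same mean as it would for independent signs. Hence, writing $G=\Xi^T\Xi/n$,

$$\mathbb P(\|G-I\|>\delta)\le\delta^{-p}\,\mathbb E\operatorname{tr}(G-I)^p\le b\,4^{-p}<1 .$$

Replace each $\Xi$ that is not $\delta$-tight by a fixed member that is.

The indices at which $\Xi$ was replaced, or $x$ is not good for $A$, form a fraction at most

$$\beta=b\,4^{-p}+2^{1-3k}.$$

We now fix a good $x$ and analyze the original distribution of $\Xi$. We add $\beta$ at the end.

*Part (a).* Put $Q_0=(\delta/4)I$ and $Q_c=(\psi_c\psi_c^T-I)/n$ for $1\le c\le n$. By (8),

$$U:=F_j[A]-\bar A\otimes I=\sum_{c=0}^nK_c\otimes Q_c ,$$

where $K_c=A_{\lambda_c}$ for $c\ge1$, and $K_0$ is a contraction that does not depend on $\Xi$. Expand $U^p=\sum_wK_w\otimes Q_w$ over words $w$ of length $p$, where $K_w$ and $Q_w$ are the corresponding products.

For $c\ge1$, the diagonal of $Q_c$ is zero. So every entry of $Q_w$ is a polynomial in the signs with nonnegative coefficients and degree at most $2p$. Its mean can be computed with independent signs, and it is nonnegative. That mean matrix also commutes with all signed permutation matrices. Therefore $\mathbb EQ_w=a_wI$ with $a_w\ge0$.

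Since $\|K_w\|\le1$, Fact 2 and Minkowski's inequality give

$$\|\mathbb EU^p\|\le\sum_wa_w=\Big\|\mathbb E\big(\tfrac\delta4I+G-I\big)^p\Big\|\le(\delta/2)^p .$$

As $p$ is even, the spectral projection in (a) is at most $(U/\delta)^p$. Thus, for large $k$,

$$\mathbb E_jP_j\preceq(2^{-p}+\beta)I\preceq2^{-\sqrt k}I .$$

*Part (b).* For $1\le u\le b$, let $V_u$ be the $nd\times d$ block column with blocks $n^{-1/2}\psi_c(u)A_{\lambda_c}$, $c=1,\dots,n$. Put $V=[V_1,\dots,V_b]$. Since the $A_i$ are projections, $V^TV$ equals $F_j[A]$ up to the order of the tensor factors. Therefore

$$\|F_j[A]\|=\|VV^T\|,\qquad VV^T=\sum_uV_uV_u^T .$$

By (8), the matrix $V_u^TV_u=\frac1n\sum_cA_{\lambda_c}$ has norm at most $\mu:=2k^{-8}$. The mean of $VV^T$ is block diagonal, with norm at most $b/n\le\delta/2$.

Let $Z=VV^T-\mathbb EVV^T$, and first suppose that the signs are independent. Then $Z$ is a sum of $b$ independent centered matrices of norm at most $\mu$. Moreover,

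$$\mathbb EZ^2\preceq\sum_u\mathbb E(V_uV_u^T)^2\preceq\mu\,\mathbb EVV^T\preceq\mu I .$$

Fact 3 gives $\mathbb P(\|Z\|>k^{-2})\le2nd\,e^{-k^4/8}$. We always have $\|Z\|\le b$. Also $d\le2^k$, so $nd(bk^2)^p=2^{O(k)}$. It follows that $\mathbb E\|Z\|^p\le2k^{-2p}$ for large $k$, and hence

$$\mathbb E\operatorname{tr}Z^p\le2nd\,k^{-2p}.$$

This last bound also holds for $2p$-wise independent signs. For $k\ge2/\delta$, Markov's inequality gives

$$\mathbb P(\|Z\|>\delta/2)\le2nd\,k^{-p}\le2nd\,2^{-4k}.$$

Adding $\beta$ leaves a fraction below $\delta$ for large $k$. □

### Composing the layers

*Proof of Theorem 3.* We construct three layers.

1. Apply Lemma 6 to $\mathcal I$, with a large $k_1=O_\delta(\log N)$. This gives frames $(F_j)_{j\in\mathcal J}$ of dimension $b$.
2. Apply Lemma 6 to the label set $\mathcal J$, with size parameter $\max(|\mathcal J|,Nb)\le2^{O(k_1)}$ and $k_2=O(k_1)$. This gives frames $(F'_l)_{l\in\mathcal L}$. For large $k_1$ we have $2^{-\sqrt{k_1}}\le k_2^{-8}$.
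3. Apply Lemma 5 to obtain a $(\delta,1)$-accurate frame $F''$ with labels in $\mathcal L$. It is $\delta$-tight, as the constant family $1$ shows.

Their composition has redundancy bounded in terms of $\delta$ alone. Its length and construction time are $N^{O_\delta(1)}$.

Fix a family $A$ of contractions of size at most $N$, and put $U_j=F_j[A]-\bar A\otimes I$. Tightness gives $\|U_j\|\le3$. By part (a), there are projections $P_j$ with

$$\pm U_j\preceq\delta I+3P_j,\qquad\|\mathbb E_jP_j\|\le k_2^{-8}.$$

By part (b), $\|F'_l[P]\|\le\delta$ for all $l$ outside a set $T\subseteq\mathcal L$ of density at most $\delta$.

The error after two layers is

$$U'_l=F'_l[(F_j[A])_j]-\bar A\otimes I=F'_l[U]+\bar A\otimes I\otimes(G_{F'_l}-I).$$

Its norm is always at most $(1+\delta)^2+1\le5$. For $l\notin T$, it is at most $2\delta+3\delta+\delta=6\delta$.

Finally, $\|F''[\mathbf 1_T]\|\le2\delta$. By (7), the error after all three layers is at most

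$$\|F''[U']\|+\delta\le6\delta\|G_{F''}\|+5\|F''[\mathbf 1_T]\|+\delta\le23\delta .$$

Replace $\delta$ by $\delta/23$. □

## IX. Related Work and Our Contribution

Ahmed and Romberg developed random architectures for sampling correlated ensembles [3], [4]. The row-and-column architecture with least squares reconstruction is from [1], [2]. Its squared error factor is $O(1+M/\Delta+W/\Omega)$, where $\Delta$ is the number of AVMM outputs and $\Omega$ is the sampling rate of each modulated channel. For $W\ge M^{C(\varepsilon)}$, Theorem 1 gives the factor $O_\varepsilon(M/R)$ for all ensembles at once.

Two lines of work are closest to Theorem 1. Candès and Plan [5] proved uniform stable recovery from $O(R(M+W))$ random samples. Kabanava, Kueng, Rauhut and Terstiege [6] obtained a sufficient number of about $5R(\sqrt M+\sqrt W)^2$ Gaussian samples. On the algebraic side, the constructions of Roth [7] and of Forbes and Shpilka [8] are explicit and use $2R(M+W-2R)$ samples, with efficient decoding from exact data.

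For general $R$, we know of no earlier sampler, random or explicit, with uniform, stable, polynomial-time recovery at rates approaching $2RW$. Nor do we know of an explicit one with the rate and guarantee of Theorem 2.

Several ingredients are borrowed:

- The lifting in Lemma 5 follows Indyk's combination of incoherent bases and extractors [14], which Fawzi, Hayden and Sen developed further [15]. Ending a recursion by exhaustive search is standard for concatenated codes.
- Lemma 4 is an instance of the correspondence between matrix samplers and quantum-proof extractors; see Cheng and Wu [16]. In dual form, Theorem 3 is related to the quantum-to-classical extractors of Berta, Fawzi and Wehner [17].
- The moment comparison in Lemma 6(a) is in the spirit of Haagerup and Thorbjørnsen [18]. The second-moment computation in Lemma 2 is standard in sketching [19].
- Random subspaces of matrices with nearly equal singular values are well known [20]. Lemma 3 supplies explicit ones of proportional dimension, for polynomially wide matrices.

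The new elements are the matrix-valued averaging at constant redundancy in Theorem 3, and the cascade that brings the rate down to $(2+\varepsilon)RW$. We do not know whether the condition $W\ge M^{C(\varepsilon)}$ can be weakened to $W\ge C(\varepsilon)M$.
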